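# A Trade-off Between Monomial Complexity and Hoffman Bounds for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A piecewise linear neural network has many representations as a tropical quotient $p\oslash q$. Lezeau, Walker, Cao, Bhatia and Monod assess a representation by its number of non-redundant monomials, and by a Hoffman constant that bounds the distance to the farthest linear region. We show that the two measures can be incompatible. For every $k\ge2$ and $\varepsilon>0$, we construct networks with $3k$ inputs, an arbitrarily large number $N$ of linear regions, and polynomially bounded integer weights. Each has a representation in which $p$ and $q$ have at most $N$ monomials, and another, with at most $N^k$, whose Hoffman bound is polynomial in $N$. Yet in every representation with at most $N^{k-\varepsilon}$ monomials, the maximum of the Hoffman bound over the unit cube is at least $2^{N^c}$, where $c=c(k,\varepsilon)>0$. For these networks we also determine the logarithm of the best bound, up to a logarithmic factor, on $k-1$ intermediate ranges of monomial counts.

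## 1. Introduction

A neural network with ReLU or maxout activations computes a difference of two convex piecewise linear functions, or in tropical notation a rational signomial $p\oslash q$ (Zhang et al., 2018). Lezeau et al. (2024) base a framework for symbolic computation on this fact. The number of monomials of $p$ and $q$ governs the cost of enumerating linear regions from the expression. The Hoffman constant $H(p,q)$ yields the radius of a box that is certain to meet all of these regions.

Both quantities depend on the representation. Lezeau et al. prune $p$ and $q$ separately, observe that this can miss simplifications, and propose studying globally minimal representations. It is natural to hope that some nearly minimal representation also gives a useful Hoffman bound.

We show that this fails, even if "nearly minimal" allows any fixed polynomial overhead, once the input dimension is a large enough constant. In our examples, every short representation has exponents whose mutual distances differ by an enormous factor, although the network has small integer weights.

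**Contributions.** We write $\rho(p,q)$ for the maximum of the Hoffman bound over the unit cube (Definition 1). For each fixed $k\ge 2$ we construct explicit networks with $n=3k$ inputs and two size parameters $m$ and $L$. They have $N=kmL+1$ linear regions.

- **Lower bound.** For $1\le d<k$, every representation whose numerator has fewer than $m^{d+1}/\binom{k}{d+1}$ non-redundant monomials satisfies $\log\rho\ge\Omega_k(L^{1/d})-O_k(\log N)$ (Theorem 9). Arbitrary real exponents are allowed. A similar bound on the size of the exponents holds for sufficiently close uniform approximations on $\mathbb R^n$.
- **Matching construction.** With $O_k(Lm^d)$ monomials one can achieve $\log\rho=O_k(L^{1/d}\log L+\log m)$. With $N^k$ monomials one can achieve $\rho\le N^{O_k(1)}$ (Theorem 11).
- **The cost of a polynomial bound.** Keeping $\rho$ polynomial can therefore raise the monomial count from $N$ to $N^{n/3-\varepsilon}$ (Corollary 13). For functions with polynomially bounded integer data, $O_n(N^{2n})$ monomials always suffice, so the worst-case exponent is linear in $n$.

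After reviewing related work, we fix notation in Section 2. Section 3 contains the construction and the proofs, and Section 4 discusses their scope.

**Related Work.** Tran and Wang (2024) study minimal representations of tropical rational functions, and find them for univariate functions and for conewise linear functions in the plane. Brandenburg et al. (2025) describe the representations compatible with a fixed polyhedral complex. Hertrich et al. (2023) give a general upper bound on the number of monomials, and Sukenaga (2024) measures representations by a volume. The error bound for linear inequalities is due to Hoffman (1952), and its use for tropical representations is due to Lezeau et al. (2024). We know of no earlier result showing that a restriction on the number of monomials forces a large Hoffman bound.

Our strategy is borrowed from the theory of polynomial threshold functions. Beigel (1994) proved by a doubling argument that a certain decision list needs large weights at low degree. Klivans and Servedio (2006) gave nearly matching constructions by cutting the list into blocks. Krause and Pudlák (1997) converted degree bounds into bounds on the number of monomials by composing with a gadget. Hansen and Podolskii (2015) consider max-plus threshold functions. These works concern signs on a finite domain, and we use none of their theorems. Our examples also draw on the classical observation that nested convex sets constrain the growth of any convex function having them as sublevel sets (de Finetti, 1949; Fenchel, 1953).

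## 2. Background

### 2.1 Tropical Representations and Their Monomials

A *signomial* in $n$ variables is an expression
$$p(\mathbf x)=\max_i\big(c_i+\langle\mathbf a_i,\mathbf x\rangle\big)$$
with finitely many terms, called *monomials*. The *coefficients* $c_i$ are real, and the *exponents* $\mathbf a_i\in\mathbb R^n$ are distinct. A *representation* of a function $f$ is a pair of signomials with $f=p\oslash q:=p-q$. A *linear region* of $f$ is a maximal set that is the closure of a nonempty connected open set and on which $f$ is affine.

A monomial is *active* at a point if it attains the maximum there. The $i$th monomial of $p$ is active on a polyhedron $U_i=\{\mathbf x:\mathbf M_i\mathbf x\le\mathbf h_i\}$, where the rows of $\mathbf M_i$ are the vectors $\mathbf a_{i'}-\mathbf a_i$. It is *non-redundant* if $\dim U_i=n$. The function $p$ is the maximum of its non-redundant monomials. The *monomial complexity* of $p\oslash q$ is the pair $(s,t)$ of the numbers of non-redundant monomials of $p$ and $q$.

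We need one further notion. The *order* of a signomial is the largest number of nonzero entries in any of its exponents. Inequalities between vectors are understood coordinatewise.

### 2.2 Hoffman Bounds

With respect to $\ell^\infty$ norms, the Hoffman constant of a matrix $\mathbf A$ is
$$H(\mathbf A)=\max_J\ \Big(\min\big\{\|\mathbf A_J^\top\mathbf y\|_1:\ \mathbf y\ge0,\ \|\mathbf y\|_1=1\big\}\Big)^{-1},\tag{1}$$
where $J$ ranges over the nonempty sets of linearly independent rows (Peña et al., 2018). Let $V_j$ and $\mathbf N_j$ be the analogues for $q$ of $U_i$ and $\mathbf M_i$. Lezeau et al. (2024) define
$$H(p,q)=\max_{\dim(U_i\cap V_j)=n}H\begin{pmatrix}\mathbf M_i\\ \mathbf N_j\end{pmatrix}.$$
Let $R_f(\mathbf x)$ be the least radius of a closed $\ell^\infty$-ball about $\mathbf x$ that meets every linear region of $f=p\oslash q$. They prove that
$$R_f(\mathbf x)\le B_{p,q}(\mathbf x):=H(p,q)\max\{p(\mathbf x)-\check p(\mathbf x),\ q(\mathbf x)-\check q(\mathbf x)\},$$
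where $\check p$ denotes the minimum of the monomials of $p$.

**Definition 1.** The *Hoffman bound* of a representation on the unit cube is
$$\rho(p,q)=\max_{\|\mathbf x\|_\infty\le1}B_{p,q}(\mathbf x).$$

Put $D(p)=\max_{i,i'}\big(|c_i-c_{i'}|+\|\mathbf a_i-\mathbf a_{i'}\|_1\big)$. Then
$$\rho(p,q)=H(p,q)\,D,\qquad D=\max\{D(p),D(q)\}.\tag{2}$$
Unlike $H(p,q)$ alone, this quantity is unchanged when $p$ and $q$ are multiplied by the same positive number.

**Remark 2.** A large value of $\rho$ affects most of the cube: for $0<\eta<1$, we have $B_{p,q}(\mathbf x)\ge\eta\rho/(3n)$ outside a fraction $\eta$ of its volume. To see this, take a difference $c+\langle\mathbf a,\mathbf x\rangle$ of two monomials of $p$, or of $q$, with $|c|+\|\mathbf a\|_1=D$. If $|c|\ge2D/3$, its absolute value is at least $D/3$ on the cube. Otherwise some entry of $\mathbf a$ has absolute value at least $D/(3n)$, and we integrate along that coordinate.

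**Lemma 3.** *Let $p,q$ be signomials in $n$ variables.*

1. *If $\mathbf a_i\neq\mathbf a_{i'}$ are exponents of non-redundant monomials of $p$, then $H(p,q)\ge1/\|\mathbf a_i-\mathbf a_{i'}\|_1$.*
2. *If all exponents of $p$ and $q$ are integral and $D\ge1$, then $\rho(p,q)\le n!\,D^n$.*

*Proof.* The full-dimensional polyhedron $U_i$ has full-dimensional intersection with some $V_j$. The corresponding matrix has the row $\mathbf a_{i'}-\mathbf a_i$. Taking $J$ in (1) to be this row proves the first claim.

For the second, let $J$ be a set of independent rows of one of the matrices $\mathbf A$ defining $H(p,q)$. Choose an invertible $|J|\times|J|$ submatrix of $\mathbf A_J^\top$. Its entries are integers of absolute value at most $D$, so the entries of its inverse have absolute value at most $(n-1)!\,D^{n-1}$. Hence $\|\mathbf y\|_1\le n!\,D^{n-1}\|\mathbf A_J^\top\mathbf y\|_1$. Now apply (1) and (2). ∎

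## 3. Monomials Versus Hoffman Bounds

We first define the networks by composing a function $F$ of $k$ variables with a maxout layer. We then show that a short representation of the network gives a representation of a multiple of $F$ whose numerator has low order, and that low order forces large exponents. Finally, we construct representations that nearly attain the lower bound.

### 3.1 The Networks

Fix integers $k\ge2$, $h\ge k$ and $m\ge2$, and set
$$\beta=2k+2,\qquad L=\beta^h,\qquad M=5^{2kh},\qquad T=ML.$$
Note that $M\le L^{2k}$.

**The Outer Function.** For $r\in\{1,\dots,k\}$ and a digit $y\in\{0,\dots,2k+1\}$, let $\chi_r(y)\in\{0,\dots,2k\}$ be the residue of $y-2r$ modulo $2k+1$. If $0\le j<L$ has base-$\beta$ digits $y_0,\dots,y_{h-1}$, put
$$\sigma_r(j)=5^{\chi_r(y_0)+\dots+\chi_r(y_{h-1})}.$$
This is a positive integer dividing $M$.

Let $\gamma_r:[0,\infty)\to[0,\infty)$ be the continuous function with $\gamma_r(0)=0$ and slope $\sigma_r(j)$ on $[j,j+1]$, where the last slope continues to infinity. Thus $\gamma_r(L)\le T$. We think of $\gamma_r(u)$ as the position of coordinate $r$ at time $u$. Let $\tau_r$ be the inverse of $\gamma_r$, extended by zero to negative arguments, and define
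$$F(\mathbf v)=\max_{1\le r\le k}\tau_r(v_r).$$

**Example 4.** For $k=2$, the values of $\chi_1$ on the six digits are $3,4,0,1,2,3$, and those of $\chi_2$ are $1,2,3,4,0,1$. Each coordinate multiplies its speed by five at every step, apart from occasional resets. The two coordinates reset at different steps.

The same pattern appears at every time scale.

**Lemma 5.**

1. *For $1\le j<L$, the ratio $\sigma_r(j)/\sigma_r(j-1)$ is $5$ or $5^{-2k}$.*
2. *Let $\delta\ge 1$ be a power of $\beta$, and let $u\ge0$ be a multiple of $\delta$ with $u+3\delta\le L$. For all but at most one $r$,*
$$\gamma_r(u+2\delta)\le\tfrac45\gamma_r(u)+\tfrac15\gamma_r(u+3\delta).$$

*Proof.* In passing from $j-1$ to $j$, some trailing digits change from $2k+1$ to $0$, and one digit increases by one. The trailing digits have no effect, since $\chi_r(2k+1)=\chi_r(0)$. The sum of $\chi_r$ over the digits therefore increases by one, unless the lowest nonzero digit of $j$ is $2r$. In that case it decreases by $2k$. This proves the first claim. It also shows that each $j$ is exceptional for at most one $r$, and that an odd $j$ is never exceptional, since $\beta$ is even.

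Let $\delta=\beta^e$. Summing over the $e$ lowest digits shows that $\gamma_r((j+1)\delta)-\gamma_r(j\delta)$ equals a factor independent of $j$, times $5$ raised to the sum of $\chi_r$ over the $h-e$ digits of $j$. Put $j=u/\delta$. One of $j+1$ and $j+2$ is odd. So for all but at most one $r$, the three increments of $\gamma_r$ following time $u$ are in the ratio $1:5:25$. The claim follows from $6/31\le1/5$. ∎

**The Maxout Layer.** For $w\in\{1,\dots,m\}$ put $\boldsymbol\lambda_w=(1,w,w^2)$. Define $g:\mathbb R^3\to\mathbb R$ by $g(\mathbf z)=\max_w\langle\boldsymbol\lambda_w,\mathbf z\rangle$. Our network is
$$f(\mathbf x_1,\dots,\mathbf x_k)=M\,F\big(g(\mathbf x_1),\dots,g(\mathbf x_k)\big),\qquad\mathbf x_r\in\mathbb R^3.\tag{3}$$
Each $M\tau_r$ is an integer combination of the $L$ functions $\mathrm{ReLU}(v-\gamma_r(j))$. Hence $f$ is computed by $k$ maxout units, followed by $kL$ ReLUs and one further maxout unit. All weights and biases are integers of absolute value at most $\max\{m^2,T\}$.

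**Lemma 6.** *The function $f$ has exactly $N=kmL+1$ linear regions, and $R_f(\mathbf 0)\le T$.*

*Proof.* The set $\{f=0\}$ is a full-dimensional polyhedron containing the origin. For each triple $(r,w,j)$ with $0\le j<L$, consider the set defined by
$$g(\mathbf x_r)=\langle\boldsymbol\lambda_w,\mathbf x_r\rangle\in[\gamma_r(j),\gamma_r(j+1)],\qquad g(\mathbf x_{r'})\le\gamma_{r'}\big(\tau_r(\langle\boldsymbol\lambda_w,\mathbf x_r\rangle)\big)\quad(r'\ne r),$$
with the upper endpoint omitted when $j=L-1$. Since $\gamma_{r'}\circ\tau_r$ is affine on the stated interval, this is a full-dimensional polyhedron. On it, $f$ is affine, with gradient $M\boldsymbol\lambda_w/\sigma_r(j)$ in block $r$ and zero elsewhere.

These $N$ polyhedra cover $\mathbb R^{3k}$. Two with the same gradient have the same $r$ and $w$, and by Lemma 5 their indices $j$ are not consecutive. They are therefore disjoint, so the polyhedra are the linear regions. The region $(r,w,j)$ contains the point with $\mathbf x_r=(\gamma_r(j),0,0)$ and all other blocks zero. ∎

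### 3.2 From Few Monomials to Low Order

The zero set of $g$ contains the $m$ cones
$$C_w=\{\mathbf z:\langle\boldsymbol\lambda_w,\mathbf z\rangle=0,\ \langle\boldsymbol\lambda_{w'},\mathbf z\rangle<0\text{ for all }w'\ne w\}.$$
Each $C_w$ is relatively open in the plane $\boldsymbol\lambda_w^\perp$, and it is nonempty because it contains $(-w^2,2w,-1)$. We will send each block of variables to infinity along a random one of these cones. The key point is that a monomial can survive and still depend on that block for at most one choice of cone.

**Proposition 7.** *Let $1\le d<k$ and $\eta\ge0$. Let $p,q$ be signomials with $|p-q-f|\le\eta$ on $\mathbb R^{3k}$. Suppose that $p$ has fewer than $m^{d+1}/\binom{k}{d+1}$ non-redundant monomials $c_i+\langle\mathbf a_i,\mathbf x\rangle$. Then there are a subset $I$ of these monomials and signomials*
$$P(\mathbf v)=\max_{i\in I}\big(c_i+\langle\boldsymbol\alpha_i,\mathbf v\rangle\big)\quad\text{and}\quad Q(\mathbf v)$$
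*in $k$ variables with the following properties.*

1. *$|P-Q-MF|\le\eta$ on $\mathbb R^k$, and $Q$ is nondecreasing in each variable.*
2. *$P$ has nonnegative exponents and order at most $d$. Each variable is absent from some monomial of $P$.*
3. *For all $i,i'\in I$,* $\ \|\boldsymbol\alpha_i-\boldsymbol\alpha_{i'}\|_1\le\|\mathbf a_i-\mathbf a_{i'}\|_1\le3m^2\|\boldsymbol\alpha_i-\boldsymbol\alpha_{i'}\|_1$.

*Proof.* Write $\mathbf a_i=(\mathbf a_{i1},\dots,\mathbf a_{ik})$ with $\mathbf a_{ir}\in\mathbb R^3$. For each $w$, choose $\mathbf z_w\in C_w$ such that a difference $\mathbf a_{ir}-\mathbf a_{i'r}$ is orthogonal to $\mathbf z_w$ only if it is a multiple of $\boldsymbol\lambda_w$. This excludes only finitely many lines in $\boldsymbol\lambda_w^\perp$.

*Selecting the monomials.* Let $I_0$ index the non-redundant monomials of $p$. Choose $w_1,\dots,w_k$ independently and uniformly from $\{1,\dots,m\}$. For $r=1,\dots,k$, let $I_r$ consist of those $i\in I_{r-1}$ that maximize $\langle\mathbf a_{ir},\mathbf z_{w_r}\rangle$, and let $\pi_r$ be the maximum.

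Call $i$ *raised at step $r$* if $i\in I_r$ and $\mathbf a_{ir}-\mathbf a_{i'r}$ is a positive multiple of $\boldsymbol\lambda_{w_r}$ for some $i'\in I_{r-1}$. Fix $w_1,\dots,w_{r-1}$, and suppose that $i$ is raised when $w_r=w$, with witness $i'$. For every $w'\ne w$ we have $\langle\mathbf a_{ir}-\mathbf a_{i'r},\mathbf z_{w'}\rangle<0$, so $i\notin I_r$ when $w_r=w'$. Thus, conditionally on the earlier choices, $i$ is raised at step $r$ with probability at most $1/m$.

The probability that some $i$ is raised at $d+1$ or more steps is therefore at most $|I_0|\binom{k}{d+1}m^{-(d+1)}<1$. Fix an outcome in which this does not happen. Put $I=I_k$, $\mathbf e=(1,0,0)$, and
$$\mu_r=\min_{i\in I}\langle\mathbf a_{ir},\mathbf e\rangle,\qquad\alpha_{ir}=\langle\mathbf a_{ir},\mathbf e\rangle-\mu_r.$$
By the choice of $\mathbf z_{w_r}$, and since $\langle\boldsymbol\lambda_w,\mathbf e\rangle=1$,
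$$\mathbf a_{ir}-\mathbf a_{i'r}=(\alpha_{ir}-\alpha_{i'r})\boldsymbol\lambda_{w_r}\qquad(i,i'\in I).$$
As $1\le\|\boldsymbol\lambda_w\|_1\le3m^2$, this gives property 3. It also shows that $\alpha_{ir}>0$ only if $i$ is raised at step $r$, which gives property 2.

*Passing to infinity.* Fix $\mathbf v\in\mathbb R^k$, and let $\mathbf x_r=\Lambda^{k+1-r}\mathbf z_{w_r}+v_r\mathbf e$ with $\Lambda>0$. Then $g(\mathbf x_r)=v_r$, so $f(\mathbf x)=MF(\mathbf v)$. Each monomial of $p$ becomes a polynomial in $\Lambda$, and for large $\Lambda$ these polynomials are compared lexicographically. Hence, for all sufficiently large $\Lambda$,
$$p(\mathbf x)=\sum_r\pi_r\Lambda^{k+1-r}+\langle\boldsymbol\mu,\mathbf v\rangle+P(\mathbf v).$$
The same selection applied to $q$, with the same vectors $\mathbf z_{w_r}$, gives numbers $\pi'_r$ and a signomial $Q$ such that
$$q(\mathbf x)=\sum_r\pi'_r\Lambda^{k+1-r}+\langle\boldsymbol\mu,\mathbf v\rangle+Q(\mathbf v)$$
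for large $\Lambda$. Since $p(\mathbf x)-q(\mathbf x)$ stays bounded as $\Lambda\to\infty$, we have $\pi_r=\pi_r'$ for all $r$. Therefore $|P-Q-MF|\le\eta$.

Finally, $P$ and $F$ stay bounded when $v_r\to-\infty$ with the other variables fixed, and so does $Q$. A convex function on $\mathbb R$ that is bounded near $-\infty$ is nondecreasing. This completes property 1. ∎

### 3.3 Low Order Forces Large Exponents

The next argument is a dichotomy, applied at successively finer time scales. Either some variable occurs in every active monomial on a small box, in which case we freeze it and descend to that box, or every remaining variable can be omitted at the cost of a short delay. In the second case we may always omit the variable that resets, and convexity forces exponential growth.

**Proposition 8.** *Let $1\le d<k$ and $b=\beta^{\lfloor h/d\rfloor}$. Let $P,Q$ be signomials satisfying properties 1 and 2 of Proposition 7 with $\eta=M/4$. There is a number $\Delta\ge M/2$ such that:*

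1. *some exponent $\boldsymbol\alpha$ of $P$ has $\|\boldsymbol\alpha\|_1\ge2^{b/2-1}\Delta/T$;*
2. *if $P-Q=MF$, then two distinct exponents of $P$ are at $\ell^1$-distance at most $4\Delta$;*
3. *if $d=1$, then $P(\mathbf 0)-\check P(\mathbf 0)\ge(2^{b/2-1}/T-1)\Delta$.*

*Proof.* Since $Q$ is nondecreasing,
$$P(\mathbf v')-P(\mathbf v)\ge M/2\quad\text{whenever }\mathbf v\le\mathbf v'\text{ and }F(\mathbf v')\ge F(\mathbf v)+1.\tag{4}$$
Let $P_{-r}$ be the maximum of the monomials of $P$ that do not involve $v_r$. This function is convex, nondecreasing, independent of $v_r$, and at most $P$.

For $0\le\ell\le d$, a *configuration of level $\ell$* consists of:

- an interval $[u_0,u_0+b^{d-\ell}]\subseteq[0,L]$, where $u_0$ is a multiple of $b^{d-\ell}$;
- a set of $\ell$ *frozen* coordinates $r$, each with a fixed value in $[0,\gamma_r(u_0)]$.

The other coordinates are *free*. Let $\mathbf v(u)$ have the fixed values in the frozen coordinates and the value $\gamma_r(u)$ in each free coordinate $r$. We require that every monomial active anywhere in the box
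$$\{\mathbf v:\ \mathbf v(u_0)\le\mathbf v\le\mathbf v(u_0+b^{d-\ell})\}$$
involves all frozen variables. There is always a free coordinate, because $d<k$. Hence $F(\mathbf v(u))=u$ for $u\ge u_0$.

The interval $[0,b^d]$ gives a configuration of level $0$. There is no configuration of level $d$. In such a configuration, a monomial active at $\mathbf v(u_0+1)$ would involve only frozen variables, since $P$ has order at most $d$. This would give $P(\mathbf v(u_0+1))\le P(\mathbf v(u_0))$, contrary to (4).

Given a configuration of level $\ell<d$, put $\delta=b^{d-\ell-1}$ and $\mathbf v^j=\mathbf v(u_0+j\delta)$ for $0\le j\le b$. Suppose that $P_{-r}(\mathbf v^{j+1})<P(\mathbf v^j)$ for some free $r$ and some $j<b$. By monotonicity, $P_{-r}<P$ throughout the box between $\mathbf v^j$ and $\mathbf v^{j+1}$. We can then freeze $r$ at the value $v^j_r$ and pass to the interval $[u_0+j\delta,u_0+(j+1)\delta]$. The new box lies in the old one, so this is a configuration of level $\ell+1$.

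Starting from $[0,b^d]$, we must therefore reach a configuration of some level $\ell\le d-1$ in which
$$P(\mathbf v^j)\le P_{-r}(\mathbf v^{j+1})\qquad\text{for all free }r\text{ and all }0\le j<b.\tag{5}$$
Fix this configuration. Put $\Delta_j=P(\mathbf v^{j+1})-P(\mathbf v^j)$ and $\Delta=\Delta_0$. By (4), $\Delta\ge M/2$.

*Claim 1.* Let $0\le j\le b-3$. By Lemma 5, there is a free $r$ such that $\mathbf v^{j+2}\le\frac45\mathbf v^j+\frac15\mathbf v^{j+3}$ in every coordinate other than $r$. The frozen coordinates satisfy this with equality. From (5) and the properties of $P_{-r}$ we obtain
$$P(\mathbf v^{j+1})\le P_{-r}(\mathbf v^{j+2})\le\tfrac45P(\mathbf v^j)+\tfrac15P(\mathbf v^{j+3}).$$
This says that $5\Delta_j\le\Delta_j+\Delta_{j+1}+\Delta_{j+2}$, so
$$\max\{\Delta_{j+1},\Delta_{j+2}\}\ge2\Delta_j.$$
Starting at $j=0$, we can apply this at least $b/2-1$ times. Hence $\Delta_j\ge2^{b/2-1}\Delta$ for some $j<b$. Let $c+\langle\boldsymbol\alpha,\mathbf v\rangle$ be a monomial active at $\mathbf v^{j+1}$. Then
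$$2^{b/2-1}\Delta\le\Delta_j\le\langle\boldsymbol\alpha,\mathbf v^{j+1}-\mathbf v^j\rangle\le T\|\boldsymbol\alpha\|_1.$$

*Claim 2.* Since $\ell\le k-2$, there are two free coordinates $r$ and $r'$. Obtain $\mathbf v^*$ from $\mathbf v^0$ by moving these two coordinates to their positions at time $u_0+\frac12$. Near $\mathbf v^*$, the function $F$ is the maximum of the two affine functions $\tau_r(v_r)$ and $\tau_{r'}(v_{r'})$. They agree on a hyperplane $\Pi$ through $\mathbf v^*$ whose normal is supported on $\{r,r'\}$.

As $Q$ is convex, $P=MF+Q$ is not differentiable at any point of $\Pi$ near $\mathbf v^*$. At each such point at least two monomials of $P$ are active, and if the point is close enough they are also active at $\mathbf v^*$. There are finitely many pairs of monomials, so one such pair agrees on a subset that affinely spans $\Pi$. Its exponents $\boldsymbol\alpha'\ne\boldsymbol\alpha''$ then differ only in the coordinates $r$ and $r'$.

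We have $\mathbf v^0\le\mathbf v^*\le\mathbf v^1$, and the entries $r$ and $r'$ of $\mathbf v^1-\mathbf v^*$ are at least $\frac12$. Therefore
$$\tfrac12(\alpha'_r+\alpha'_{r'})\le\langle\boldsymbol\alpha',\mathbf v^1-\mathbf v^*\rangle\le P(\mathbf v^1)-P(\mathbf v^*)\le\Delta.$$
The same holds for $\boldsymbol\alpha''$. Since the entries are nonnegative, $\|\boldsymbol\alpha'-\boldsymbol\alpha''\|_1\le4\Delta$.

*Claim 3.* If $d=1$, the configuration is the initial one. So $\mathbf v^0=\mathbf 0$, and all entries of $\mathbf v^1$ are at least $1$. The monomial found in Claim 1 satisfies $c+\|\boldsymbol\alpha\|_1\le P(\mathbf v^1)=P(\mathbf 0)+\Delta$. Hence $P(\mathbf 0)-\check P(\mathbf 0)\ge P(\mathbf 0)-c\ge\|\boldsymbol\alpha\|_1-\Delta$. ∎

Combining the two propositions gives the lower bound.

**Theorem 9.** *Let $f$ be the network (3), let $1\le d<k$, and put $b=\beta^{\lfloor h/d\rfloor}\ge L^{1/d}/(2k+2)$. Let $p,q$ be signomials such that $p$ has fewer than $m^{d+1}/\binom{k}{d+1}$ non-redundant monomials.*

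1. *If $|p-q-f|\le M/4$ on $\mathbb R^{3k}$, then two exponents of $p$ are at $\ell^1$-distance at least $2^{b/2}/(4kL)$.*
2. *If $f=p\oslash q$, then*
$$\rho(p,q)\ge\frac{2^{b/2}}{24\,k\,m^2\,T}.$$
3. *If $f=p\oslash q$ and $d=1$, then*
$$B_{p,q}(\mathbf 0)\ge\frac{2^{L/2-1}/T-1}{12\,m^2}.$$

*Proof.* Take $P,Q$ from Proposition 7, with $\eta=0$ if $f=p\oslash q$, and take $\Delta$ from Proposition 8. Some exponent of $P$ has an entry of size at least $2^{b/2-1}\Delta/(kT)$, and another exponent is zero in that coordinate. By property 3 of Proposition 7, two exponents of $p$ are at distance at least
$$2^{b/2-1}\Delta/(kT).\tag{6}$$
Since $\Delta\ge M/2$ and $T=ML$, this proves the first assertion.

If $f=p\oslash q$, the same property shows that two non-redundant monomials of $p$ have exponents at distance at most $12m^2\Delta$. Lemma 3 gives $H(p,q)\ge1/(12m^2\Delta)$. Multiplying by (6) and using (2) proves the second assertion.

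For the third, note that $b=L$ when $d=1$. The coefficients of $P$ are among those of $p$, so $p(\mathbf 0)-\check p(\mathbf 0)\ge P(\mathbf 0)-\check P(\mathbf 0)$. Multiply Claim 3 of Proposition 8 by the bound on $H(p,q)$. ∎

### 3.4 Matching Representations

A representation of order one arises from composing $F$ with a rapidly growing convex function. Each additional variable per monomial lets us first select a short time interval, and then represent $F$ on that interval only.

**Lemma 10.** *Let $1\le d<k$. Then $MF=P-Q$ for signomials $P,Q$ of order at most $d$, with nonnegative integer exponents, integer coefficients, and $O_k(L)$ monomials. All coefficients and exponent entries have absolute value at most $2^{O_k(L^{1/d}\log L)}$. For $d=1$, each of $P$ and $Q$ has one constant monomial and at most $kL$ others.*

*Proof.* In this proof let $b=\lceil L^{1/d}\rceil$. For integers $0\le u<u'\le L$, put
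$$\Omega[u,u']=\{\mathbf v:u-1\le F(\mathbf v)\le u'+1\},$$
omitting the upper constraint if $u'=L$. By induction on $\ell\ge1$, for each such interval of length at most $b^\ell$ we construct $P,Q$ of order at most $\ell$ with $P-Q=MF$ on $\Omega[u,u']$. Both will have nonnegative integer exponents, integer coefficients and a constant monomial. We write $E_\ell$ for an integer bounding the absolute values of their entries.

*The case $\ell=1$.* Put $u^-=\max\{u-1,0\}$ and $u^+=\min\{u'+1,L\}$. Let $\hat\tau_r$ agree with $\tau_r$ on $[\gamma_r(u^-),\gamma_r(u^+)]$, be constant to the left, and continue its last affine piece to the right. Then $\max_r\hat\tau_r(v_r)=F(\mathbf v)$ on $\Omega[u,u']$.

Let $\theta$ be the continuous function on $[u^-,\infty)$ with $\theta(u^-)=0$ and slope $M(5^j-1)$ on $[u^-+j,u^-+j+1]$ for $0\le j<u^+-u^-$. Its last slope continues to infinity. Set
$$Q=\max_r\theta(\hat\tau_r(v_r)),\qquad P=\max_r\big(\theta(\hat\tau_r(v_r))+M\hat\tau_r(v_r)\big).$$
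Since $\theta$ is nondecreasing, $P-Q=M\max_r\hat\tau_r(v_r)$.

After an initial constant piece, the univariate functions in $Q$ and $P$ have successive slopes
$$\frac{M(5^j-1)}{\sigma_r(u^-+j)}\qquad\text{and}\qquad\frac{M5^j}{\sigma_r(u^-+j)},$$
respectively. These are nonnegative integers, and they are nondecreasing in $j$ by Lemma 5. The breakpoints and the values there are integers. So $P$ and $Q$ are signomials of the required form, with at most $k(u^+-u^-)+1\le k(b+2)+1$ monomials each, and $\log E_1=O(b+\log T)$.

*The case $\ell>1$.* Choose integers $u=u_0<\dots<u_e=u'$ with $e\le b$ and gaps at most $b^{\ell-1}$. Let $P_j,Q_j$ be the signomials for $[u_j,u_{j+1}]$, where $0\le j<e$. With $\nu(\mathbf v)=1+\max\{0,v_1,\dots,v_k\}$, we have
$$|P_j|,\ |Q_j|\le kE_{\ell-1}\,\nu,\tag{7}$$
because the exponents are nonnegative and there is a constant monomial.

For $1\le j<e$, put $\phi_j(\mathbf v)=\max_r(v_r-\gamma_r(u_j))$. We always have $\phi_j\le\nu$. Since all slopes of $\gamma_r$ are at least one, we also have the following.

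- If $F\le u_j-1$, then $\phi_j\le-1$ and $\nu\le2T$. Hence $\phi_j\le-\nu/(2T)$.
- If $F\ge u_j+1$, then $\phi_j\ge1$ and $\nu\le1+T+\phi_j$. Hence $\phi_j\ge\nu/(2T)$.

Let $K=3kE_{\ell-1}$. Put $G_0=0$ and $G_j=K(4T)^j\phi_j$ for $1\le j<e$, and define
$$P=\max_j(P_j+G_j),\qquad Q=\max_j(Q_j+G_j).$$

Let $\mathbf v\in\Omega[u,u']$, and suppose that $\mathbf v\notin\Omega[u_j,u_{j+1}]$. There are two possibilities. If $F(\mathbf v)<u_j-1$, then $j\ge1$ and $G_0-G_j\ge2K\nu$. Otherwise $F(\mathbf v)>u_{j+1}+1$ and $j+1<e$, and then
$$G_{j+1}-G_j\ge2K(4T)^j\nu-K(4T)^j\nu\ge K\nu.$$
In both cases (7) shows that the index $j$ attains neither maximum at $\mathbf v$. All remaining indices satisfy $P_j(\mathbf v)=Q_j(\mathbf v)+MF(\mathbf v)$. Therefore $P(\mathbf v)-Q(\mathbf v)=MF(\mathbf v)$.

This step raises the order by at most one and multiplies the bound on the number of monomials by at most $kb$. The index $j=0$ supplies the constant monomials, and we may take $E_\ell=4k(4T)^bE_{\ell-1}$.

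The lemma follows on taking $\ell=d$ and the interval $[0,L]$, since $\Omega[0,L]=\mathbb R^k$, $b^d=O_k(L)$ and $\log T=O_k(\log L)$. ∎

**Theorem 11.** *The network (3) has the following representations, all with nonnegative integer exponents.*

1. *For each $1\le d<k$, one with $s,t=O_k(Lm^d)$ and $\log\rho=O_k(L^{1/d}\log L+\log m)$. For $d=1$ we have $s,t\le N$.*
2. *One with $s,t\le N^k$ and $\rho\le N^{O_k(1)}$.*

*Proof.* Substitute $v_r=g(\mathbf x_r)$ in Lemma 10. A monomial with nonnegative exponents that involves at most $d$ variables becomes a maximum of at most $m^d$ monomials. Its entries grow by a factor of at most $m^2$, and a constant monomial remains a single monomial. Lemma 3 now gives the first assertion.

For the second, put $\kappa_r(v)=M\sum_{j=0}^{L-1}\mathrm{ReLU}(v-\gamma_r(j))$. The slopes of $M\tau_r$ lie in $[0,M]$, so both $\kappa_r$ and $\kappa_r+M\tau_r$ are convex and nondecreasing. Set
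$$q=\sum_r\kappa_r(g(\mathbf x_r)),\qquad p=\max_r\big(q+M\tau_r(g(\mathbf x_r))\big).$$
Then $p-q=f$. Both functions are signomials with at most $k(mL+1)^k\le N^k$ monomials, whose entries are integers of size $N^{O_k(1)}$. Apply Lemma 3 again. ∎

### 3.5 The Trade-off

Let $\rho_f(S)$ be the infimum of $\rho(p,q)$ over all representations of $f$ with $s,t\le S$. Theorems 9 and 11 immediately give the following.

**Corollary 12.** *Fix integers $k,A\ge2$, and let $f$ be the network (3) with $m=L^A$. There are constants $c,C>0$ such that, for all sufficiently large $h$ and all $1\le d<k$,*
$$c\,L^{1/d}\le\log\rho_f(S)\le C\,L^{1/d}\log L\qquad\text{whenever}\qquad CLm^d\le S\le c\,m^{d+1}.$$

In terms of the number of linear regions alone, the result reads as follows.

**Corollary 13.** *For every $k\ge2$ and $\varepsilon>0$ there are $c>0$ and networks on $\mathbb R^{3k}$, with arbitrarily large numbers $N$ of linear regions and integer weights of size $N^{O_k(1)}$, such that:*

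1. *some representation has $s,t\le N$;*
2. *some representation has $s,t\le N^k$ and $\rho\le N^{O_k(1)}$;*
3. *every representation with $s\le N^{k-\varepsilon}$ has $\rho\ge2^{N^c}$;*
4. *every representation with $s\le N^{2-\varepsilon}$ has $B_{p,q}(\mathbf 0)\ge2^{N^c}$, although $R_f(\mathbf 0)\le N^{O_k(1)}$.*

*Proof.* Choose an integer $A\ge2$ with $A+1>k/\varepsilon$, and put $m=L^A$. Then $L=\Theta(N^{1/(A+1)})$ and $m=\Theta(N^{1-1/(A+1)})$. For large $h$ we have $N^{k-\varepsilon}<m^k$ and $N^{2-\varepsilon}<m^2/\binom k2$. Apply Theorem 9 with $d=k-1$ and with $d=1$, taking any positive $c<1/((A+1)(k-1))$. The remaining assertions follow from Theorem 11 and Lemma 6. ∎

For $\varepsilon<1$ and large $N$, assertions 3 and 4 apply in particular to every representation that minimizes $s+t$, since such a representation has $s\le2N$.

**Remark 14.** The exponent $k=n/3$ is optimal up to a constant factor. Suppose that a function $f$ on $\mathbb R^n$ has $N$ linear regions, whose affine maps $f_1,\dots,f_N$ have integer entries of size at most $N^C$. Hertrich et al. (2023) show that with $q=\sum_{i<j}\max\{f_i,f_j\}$, the function $p=f+q$ is convex. Both are affine on each cell of an arrangement of at most $\binom N2$ hyperplanes. They therefore have $O_n(N^{2n})$ non-redundant monomials, with polynomially bounded integer entries. Keeping only these monomials, Lemma 3 gives $\rho(p,q)\le N^{O_{n,C}(1)}$.

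## 4. Discussion

No simplification procedure can guarantee both a polynomial value of $\rho$ and a monomial count within a fixed polynomial of the minimum in every dimension, even for networks with polynomially bounded integer weights. This holds regardless of running time, because the required representation need not exist. Theorem 9 also limits compression in bounded precision: the networks of Corollary 13 have weights with $O_k(\log N)$ bits, but their short representations need exponents with $N^{\Omega(1)}$ bits.

**Limitations.** Our networks are worst-case examples with at least six inputs, and the results say nothing about typical trained networks. For $d\ge2$, the lower bound concerns the maximum of $B_{p,q}$ over the unit cube, and hence most of its points by Remark 2. At the origin itself we prove it only for $d=1$. The statement about approximations requires accuracy on the whole input space. Finally, we use $H(p,q)$ as Lezeau et al. define it. Rescaling each inequality separately gives a different radius estimate that our Hoffman lower bounds do not cover, although the lower bound on the exponents is unaffected.

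**Future Directions.** In the setting of Remark 14, with $n\ge6$ divisible by three, the worst-case exponent for the number of monomials needed to make $\rho$ polynomial lies between $n/3$ and $2n$. Its exact value is open, as is the trade-off in dimensions two to five. It would also be interesting to know whether the behavior in Corollary 12 is the worst possible: does raising the number of monomials to the power $O(d)$ always allow $\log\rho$ to be reduced to roughly its $d$th root?
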